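# Dimension-Dependent Iteration Bounds for the Inertia-Free Filter Line-Search Algorithm on Separable Barrier Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chiang and Zavala replaced the inertia test of the filter line-search algorithm by a curvature test along the step, and they observed similar iteration counts. We show that this observation cannot be turned into a guarantee, even for random starting points. We study a class of separable, bound-constrained problems with $n$ variables, $N$ of them nonconvex, using a fixed barrier parameter and the exact (primal) barrier Hessian. For a fixed test threshold $\alpha\le1$ and a fixed small tolerance on the root-mean-square gradient, the worst-case iteration count is $\Theta(\sqrt n)$. It is $\Theta(\min\{\sqrt n,\Gamma\})$ if the norm of the inverse iteration matrix is also kept below $\Gamma$. Without that safeguard, a starting point drawn uniformly from a fixed box costs $\Omega(N)$ iterations with probability at least $0.99$. This holds for large $N$ up to order $\sqrt n$ if $\alpha\le 1/n$, and up to order $n^{1/4}$ for every $\alpha\le1$. The class contains diagonal quadratic programs on which inertia correction, from the same starting points, needs $O(1)$ iterations.

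**Keywords** inertia · curvature test · interior-point methods · lower bounds · Boole transformation

## 1 Introduction

The filter line-search algorithm of Wächter and Biegler [12,13] regularizes the Hessian until it is positive definite on the null space of the constraints. Checking this requires the inertia of the augmented matrix, which many linear solvers do not report. Chiang and Zavala [8] ask only that the computed step have curvature at least $\alpha>0$. They prove global convergence under assumptions that include a uniform bound on the inverse of the augmented matrix, called (RG3b) in [8], and they suggest that this bound may be unnecessary.

Their experiments show comparable iteration counts for the two strategies, with exceptions. For example, only the inertia-based strategy solves the quadratic program `ncvxbqp1`. Kardoš, Kourounis, and Schenk [9] report that the curvature test usually takes more iterations but may save factorizations. We know of no earlier theorem that quantifies the difference in terms of the problem size.

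Several kinds of negative results are known for line-search methods. Interior-point iterations can jam at infeasible points [3,11], Newton iterations can stall where the iteration matrix is singular [6], and Newton's method can be as slow as steepest descent as the tolerance decreases [7]. These examples have fixed dimension. Lower bounds that grow with the dimension are known for linear programming [2,10,14], where there is no negative curvature to correct. None of these results compares the two strategies.

We make this comparison on a class of separable barrier problems with a fixed barrier parameter and the primal Hessian. At least half of the $n$ variables are convex. The barrier term of each of the other $N$ variables has a *shoulder*: an inflection point at which the magnitude of the slope has a positive local minimum. A logarithmic barrier creates such a point when it is added to a concave decreasing function. For a fixed small tolerance on the root-mean-square gradient, we prove the following.

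- On this class the inertia-free strategy converges without (RG3b), but for fixed $\alpha\le 1$ its worst-case count is then $\Theta(\sqrt n)$. With (RG3b) enforced uniformly in $n$, the count is $O(1)$.
- If $1/n\le\alpha\le1$ and at most a small fraction of the variables is nonconvex, the worst case without (RG3b) is $\Theta(\sqrt{n/\alpha})$. For $\alpha\le1/n$ it is $\Omega(n)$. The thresholds and problem sizes used in [8] lie in the latter range.
- For suitable $N$, most starting points in a fixed box require $\Omega(\min\{n^{1/2},(n/\alpha)^{1/4}\})$ iterations without (RG3b).
- For every setting of the algorithm's parameters there are diagonal quadratic programs in the class on which inertia correction needs $O(1)$ iterations from these same starting points.

The curvature test sums over all variables, so the convex ones can hide the others. Unregularized Newton steps then draw the nonconvex variables toward the shoulder from both sides. Singularities of this kind in the Newton flow go back to Branin [5]. The variable nearest to the shoulder cuts the step short and is thrown out, and another takes its place.

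The main difficulty is to show that this continues for a random start, since each stepsize depends on all the variables. We use Boole's observation that $u\mapsto u-1/u$ preserves Lebesgue measure [1,4]. A perturbed form of it shows that the neighborhood of the shoulder is refilled after every step.

Section 2 describes the algorithm and the problem class. Section 3 constructs the quadratic programs and analyzes inertia correction on them. Sections 4 and 5 treat the inertia-free strategy from worst-case and random starting points, and Section 6 concludes.

## 2 Interior-Point Framework

Let $U>0$, let $f\in C^\infty[0,U]$, and let $1\le N\le n/2$. We consider

$$\min_{x\in\mathbb R^n}\ \sum_{i\le N}f(x_i)+\sum_{i>N}(x_i-U/2)^2\quad\text{s.t.}\quad 0\le x_i\le U. \tag{1}$$

For fixed $\mu>0$ the barrier function is $\Phi(x)=\sum_{i\le N}\varphi(x_i)+\sum_{i>N}\psi(x_i)$, where

$$\varphi(x)=f(x)-\mu\ln\big(x(U-x)\big),\qquad \psi(x)=(x-U/2)^2-\mu\ln\big(x(U-x)\big).$$

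We write $g^k=\nabla\Phi(x^k)$ and $H_k=\nabla^2\Phi(x^k)$. The matrix $H_k$ is diagonal.

Problem (1) takes the standard form of [8] when slacks $U-x_i$ are introduced. If the slacks are initialized exactly, the constraint violation remains zero. The normal step then vanishes, and the two curvature tests (16) and (28) of [8] coincide. The switching condition holds for every descent direction, so the filter is never augmented. The minimum stepsize of [12] is zero, so restoration is never called. Eliminating the slacks doubles the regularization parameter and the test threshold, and we absorb this factor. The algorithm reduces to the following iteration.

**BARRIER ITERATION**

1. **Regularize.** Try $\delta=0$. If it is rejected, try $\delta^0$ on the first such occasion and $\max\{\delta^{\min},\kappa^-\delta^{last}\}$ on later ones, where $\delta^{last}$ is the last positive value used. Multiply by $\hat\kappa^+$ or $\kappa^+$, respectively, until a value $\delta_k$ is accepted. Set $d^k=-(H_k+\delta_kI)^{-1}g^k$.
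2. **Limit the step.** Let $s_k^{\max}$ be the largest $s\le1$ such that, for all $i$,
$$(1-\tau)x_i^k\le x_i^k+sd_i^k\le x_i^k+\tau(U-x_i^k).\tag{2}$$
3. **Backtrack.** Starting from $s_k^{\max}$, reduce $s$ by factors in $[\tau_1,\tau_2]$ until
$$\Phi(x^k+sd^k)\le\Phi(x^k)+\eta s\,(g^k)^Td^k.\tag{3}$$
Call the result $s_k$ and set $x^{k+1}=x^k+s_kd^k$.

Here $\tau,\eta\in(0,1)$, $0<\tau_1\le\tau_2<1$, $0<\delta^{\min}<\delta^0$, and $0<\kappa^-<1<\kappa^+<\hat\kappa^+$. The strategies differ in which $\delta$ they accept.

- *Inertia-based regularization (IBR)* accepts $\delta$ if $H_k+\delta I\succ0$.
- *Inertia-free regularization (IFR)* has parameters $\alpha\in(0,1]$ and $\Gamma\in[1,\infty]$. It accepts $\delta$ if $H_k+\delta I$ is nonsingular, $\|(H_k+\delta I)^{-1}\|\le\Gamma$, and the resulting step satisfies
$$d^T(H_k+\delta I)d\ge\alpha\|d\|^2.\tag{4}$$

A finite $\Gamma$ enforces (RG3b). No numerical value for this bound is given in [8], and $\Gamma=\infty$ corresponds to checking only for singularity. We define

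$$T_\varepsilon=\min\{k:\|g^k\|\le\varepsilon\sqrt n\},\qquad \Lambda=\min\{n,\ \sqrt{n/\alpha},\ \Gamma\}\ge1 .$$

A lower bound on $T_\varepsilon$ also applies to the stricter criterion $\|g^k\|_\infty\le\varepsilon$.

**Assumptions (S)** There are compact intervals $A$ and $J\subset(0,U)$, with $A\subset\operatorname{int}J$, and a point $p\in\operatorname{int}A$ such that:

(S1) $\varphi'<0$ on $J$.

(S2) The only zero of $\varphi''$ in $J$ is $p$, and $\varphi'''(p)<0$.

(S3) The points $(1-\tau)p$ and $p+\tau(U-p)$ lie in $\operatorname{int}J$.

Starting points are taken from the box $X=A^N\times[U/4,3U/8]^{n-N}$.

Assumptions (S) hold for all small $\mu$ whenever $f'<0$ and $f''<0$ on $[0,U]$. Indeed, on $(0,(1+\tau)U/2]$ we then have $\varphi'<0$, and $\varphi''$ changes sign. Every zero of $\varphi''$ in this interval has order $\sqrt\mu$. At such a point $\varphi'''=-2\mu/x^3+O(1)<0$, so the zero is unique. Condition (S3) holds for a suitable $J$ because $p<U/2$.

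Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f,U,\mu,A,J$ and the parameters of Steps 1–3. They do not depend on $n,N,\alpha,\Gamma,\varepsilon,k$, or $x^0$.

**Lemma 1** *Let (S) hold and let $x^0\in X$. The following statements hold for both strategies.*

*(i) All coordinates of all iterates and trial points lie in a fixed compact interval $K$ with $J\subset K\subset(0,U)$. We let $L\ge1$ bound $|\varphi'|,|\varphi''|,|\psi'|,|\psi''|$ on $K$.*

*(ii) For $i>N$ we have $d_i^k=-\theta\,(x_i^k-U/2)$ with $2/(L+\delta_k)\le\theta\le1$. If $s\le\bar s:=\min\{\tau,\,2(1-\eta)/(2+18\mu/U^2)\}$, then coordinate $i$ satisfies (2) and*

$$\psi(x_i^k+sd_i^k)-\psi(x_i^k)-\eta s\,\psi'(x_i^k)d_i^k\le-(1-\eta)s\,(d_i^k)^2.\tag{5}$$

*(iii) If $d^k\ne0$ satisfies (4) with some $\gamma\in(0,1]$ in place of $\alpha$, then $s_k\ge c\min\{\gamma,1/\|d^k\|_\infty\}$.*

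*Proof:* (i) Choose $\zeta>0$ so that $[\zeta,U-\zeta]$ contains $J$ and $[U/4,3U/4]$. Take it small enough that $\varphi$ and $\psi$ have positive second derivatives outside $(\zeta,U-\zeta)$, decrease on $(0,\zeta]$, and increase on $[U-\zeta,U)$. A coordinate below $\zeta$ moves to the right. By (2), any other coordinate lands at or above $(1-\tau)\zeta$. The upper end is symmetric, so we can take $K=[(1-\tau)\zeta,\,U-(1-\tau)\zeta]$.

(ii) We have $\psi'(U/2)=0$, and $\psi''\ge2$ increases with $|x-U/2|$. Hence $\psi'(x)/(x-U/2)\in[2,\psi''(x)]$, which gives the range of $\theta$. The coordinate therefore stays in $[U/4,U/2]$ and moves right by at most $sU/4$, so (2) holds for $s\le\tau$. On this interval $\psi''\le2+18\mu/U^2$. Taylor's theorem and $\psi'(x_i^k)d_i^k\le-2(d_i^k)^2$ give (5).

(iii) By (i), $s_k^{\max}\ge\min\{1,c/\|d^k\|_\infty\}$. Since $(g^k)^Td^k\le-\gamma\|d^k\|^2$, condition (3) holds for all $s\le\min\{s_k^{\max},2(1-\eta)\gamma/L\}$. Backtracking loses at most a factor $\tau_1$. □

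## 3 Inertia-Based Strategy

We now construct quadratic programs that satisfy (S) and are easy for IBR. Put $\beta=1-\tau$ and $q=\beta^{3/2}/(1+\beta^{3/2})$. Then $q<1/2$ and

$$\beta^2(1-q)<q<\beta(1-q)<1-q .$$

Choose $w>0$ so that the closed intervals of radius $3w$ around $\beta(1-q)$ and $\beta^2(1-q)$ lie in $(q,1-q)$ and $(0,q)$, respectively. With $Q=q^{-2}+(1-q)^{-2}$, define

$$f(x)=-U^2x-\frac{\mu Q}{2U^2}x^2,\qquad p=qU,\qquad A=[(q-w)U,(q+w)U].\tag{6}$$

**Theorem 1** *Fix $\mu$ and the parameters of Steps 1–3, and then fix a sufficiently large $U$. The data (6) satisfy (S). Let $x^0\in X$ have $x_i^0\ge p$ for at least one $i\le N$. Then IBR rejects only two trial values of $\delta$ in its whole run, and $\|g^k\|_\infty\le C\exp(-ck)$. In particular, $T_\varepsilon\le C\ln(2/\varepsilon)$ for all $\varepsilon\le 1$, $n$, and $N$.*

*Proof:* Write $\xi=x/U$. Uniformly for $\xi$ in compact subsets of $(0,1)$,

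$$\varphi'(x)=-U^2\big(1+O(U^{-3})\big),\qquad \varphi''(x)=\frac{\mu}{U^2}\big(\xi^{-2}+(1-\xi)^{-2}-Q\big).\tag{7}$$

Thus $\varphi''$ has simple zeros at $\xi=q$ and $\xi=1-q$, is negative between them, and is positive elsewhere. We have $q+\tau(1-q)=1-\beta(1-q)<1-q$. Hence (S) holds for large $U$ with $J=[\beta qU/2,\ \bar\xi U]$, for any fixed $\bar\xi$ strictly between $1-\beta(1-q)$ and $1-q$.

*The first two iterations.* Suppose that the $\xi_i$, $i\le N$, lie in a compact subset of $(0,1)$ independent of $U$, and that $\varphi''(x_i)\le0$ for one of them. Then IBR rejects $\delta=0$. For large $U$ it accepts any trial $\delta\in[\delta^{\min},\delta^0]$, and

$$d_i=(U^2/\delta)\big(1+O(U^{-2})\big),\qquad i\le N .$$

These coordinates limit the stepsize to $O(1/U)$, which is below $\bar s$ for large $U$. By (5) and the first formula in (7), every coordinate separately satisfies the Armijo inequality at $s^{\max}$. The step is therefore accepted, and each $\xi_i$ with $i\le N$ increases by $\tau(1-\max_{j\le N}\xi_j)+O(U^{-2})$. The error terms are uniform in $n$ and $N$.

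Let $M=\max_{j\le N}\xi_j^0\in[q,q+w]$. The preceding paragraph applies at iteration 0 and gives, for $k=1$,

$$1-\xi_i^k=\beta^k(1-M)+(M-\xi_i^0)+O(U^{-2}),\qquad i\le N.\tag{8}$$

For large $U$ the right side is within $3w$ of $\beta^k(1-q)$. Hence $\xi_i^1\in(q,1-q)$, the same paragraph applies at iteration 1, and (8) holds for $k=2$. Consequently

$$x_i^2\ge x^-:=\big(1-\beta^2(1-q)-3w\big)U>(1-q)U,\qquad i\le N .$$

*The remaining iterations.* Fix $U$ large enough for the above and for $\varphi'(x^-)<0$. On $[x^-,U)$ the function $\varphi'$ is increasing and convex, and it has one zero $x^*$.

Suppose that all $x_i^k$ with $i\le N$ lie in $[x^-,U)\cap K$. Then $H_k\succeq cI$, so $\delta_k=0$ and $\|d^k\|_\infty\le C$. Lemma 1(iii) gives $s_k\ge c$. The error $h=x_i^k-x^*$ becomes $(1-s_k\theta)h$ with $c\le\theta\le C$, and convexity of $\varphi'$ gives $\theta\le1$ when $h>0$.

The coordinate therefore stays in $[x^-,U)\cap K$. Its error changes sign at most once, and at that step it grows by a factor of at most $C$. At every other step it shrinks by a factor of at most $1-c$. The convex coordinates contract by Lemma 1(ii). □

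For the data (6), $x^*$ is the only zero of $\varphi'$. The only stationary point of $\Phi$ is thus its global minimizer, and saddle points play no role in what follows.

## 4 Inertia-Free Strategy

From now on we consider any problem that satisfies (S).

### 4.1 Upper Bounds

**Theorem 2** *Let (S) hold, let $x^0\in X$, and let $0<\varepsilon\le1$. Then IFR satisfies*

$$T_\varepsilon\le\frac{C}{\alpha\varepsilon^2}\Big(\frac1\alpha+\min\{\sqrt n,\Gamma\}\Big).\tag{9}$$

*If, in addition, $\alpha n\ge1$ and $N\le\varepsilon^2n/(2L^2)$, then $T_\varepsilon\le C\sqrt{n/\alpha}\,\ln(2/\varepsilon)$.*

*Proof:* Every $\delta\ge L+1$ is accepted, so by induction $\delta_k\le\max\{\delta^0,\hat\kappa^+(L+1)\}$. For $k<T_\varepsilon$ it follows that $\|d^k\|\ge c\|g^k\|\ge c\varepsilon\sqrt n$. By (3), (4), and Lemma 1(iii),

$$\Phi(x^k)-\Phi(x^{k+1})\ge c\,\alpha\|d^k\|^2\min\{\alpha,\ 1/\|d^k\|_\infty\}.\tag{10}$$

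The total decrease of $\Phi$ is at most $nLU$. Since $H_k$ is diagonal, $\|d^k\|_\infty\le\min\{\|d^k\|,\Gamma L\}$. The right side of (10) is therefore at least $c\,\alpha\varepsilon^2n\min\{\alpha,1/\min\{\sqrt n,\Gamma\}\}$, which proves (9).

For the second bound put $m=\sqrt{n/\alpha}$, so that $m\ge1/\alpha$. If $\|d^k\|\ge m$, then (10) is at least $c\alpha m=cn/m$. There are at most $Cm$ such iterations. All other iterations have $s_k\ge c/m$. Lemma 1(ii) now gives $|\psi'(x_i^k)|\le C\exp(-ck/m)$ for $i>N$. The remaining coordinates contribute at most $NL^2\le\varepsilon^2n/2$ to $\|g^k\|^2$. □

### 4.2 The Newton Map at a Shoulder

Write $u=x-p$ for a nonconvex coordinate. Its unregularized direction is $-a(u)/u$, where

$$a(u)=\frac{u\,\varphi'(p+u)}{\varphi''(p+u)} .$$

By (S1) and (S2), $a$ is smooth and positive on $J-p$, including at $u=0$. Extend it smoothly to $\mathbb R$ so that $0<a_-\le a\le a_+$ and $|a''|\le B$, with $B\ge1$. A step of size $s$ acts on the coordinate by

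$$F_s(u)=u-s\,a(u)/u .$$

For constant $a$ this is a rescaling of Boole's transformation [4]. For variable $a$ it still preserves Lebesgue measure up to a factor $1+O(s)$.

**Lemma 2** *Let $0<s\le1/B$. Then $F_s$ is an increasing diffeomorphism from each of $(-\infty,0)$ and $(0,\infty)$ onto $\mathbb R$. Its inverse branches $u_-(z)<0<u_+(z)$ satisfy*

$$\exp(-Bs)\le u_-'(z)+u_+'(z)\le\exp(Bs),\qquad z\in\mathbb R.$$

*Proof:* Taylor's theorem gives $a(u)-ua'(u)\ge a(0)-Bu^2/2$. Hence

$$F_s'(u)=1+s\,\frac{a(u)-ua'(u)}{u^2}\ge1-\frac{Bs}2>0 .$$

The limits of $F_s$ at $0^\pm$ and $\pm\infty$ show that both branches are onto.

Both $u_-$ and $u_+$ solve $u^2-sa(u)=zu$. Subtracting the two equations and dividing by $u_+-u_-$ gives

$$u_++u_--s\int_0^1a'\big(\theta u_++(1-\theta)u_-\big)\,d\theta=z .$$

Differentiating in $z$ yields $(1-sb_+)u_+'+(1-sb_-)u_-'=1$ with $|b_\pm|\le B/2$. Both derivatives are positive, so their sum lies between $(1+Bs/2)^{-1}$ and $(1-Bs/2)^{-1}$. Since $Bs\le1$, the claim follows. □

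For $u\in J-p$ with $u\ne0$, let $\sigma(u)$ be the largest $s$ that (2) allows for this coordinate:

$$\sigma(u)=\frac{\tau|u|\,(U-p-u)}{a(u)}\quad(u<0),\qquad \sigma(u)=\frac{\tau u\,(p+u)}{a(u)}\quad(u>0).$$

There are constants $c_1,c_2>0$ with $c_1|u|\le\sigma(u)\le c_2|u|$. With $\ell=\tau\operatorname{dist}(J,\{0,U\})$ we also have

$$\sigma(u)\le s\quad\Longrightarrow\quad|F_s(u)-u|\ge\ell.\tag{11}$$

Choose $r\in(0,\ell/4)$ so small that:

- $[p-r,p+r]\subset A$;
- $\sigma$ is strictly monotone on $[-r,0)$ and on $(0,r]$;
- some compact interval $J_0\subset\operatorname{int}J$ contains $A$ and every point that (2) allows to be reached from $[p-r,p+r]$.

The last requirement can be met by (S3). Define

$$\bar t=\min\Big\{\frac12,\ \bar s,\ \frac1B,\ c_1r,\ \frac{r^2}{4a_+},\ \frac{r\operatorname{dist}(J_0,\partial J)}{a_+}\Big\}.\tag{12}$$

We compare IFR with an auxiliary *free iteration* on the nonconvex coordinates. It ignores (3) and (4) and limits the sum of the stepsizes to $\bar t$. Starting from $u_i^0=x_i^0-p$ and $t_0=0$, set

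$$s_k=\min\Big\{\bar t-t_k,\ \min_{i\le N}\sigma(u_i^k)\Big\},\qquad u_i^{k+1}=F_{s_k}(u_i^k),\qquad t_{k+1}=t_k+s_k .$$

The iteration is defined as long as no $u_i^k$ is zero. We say that coordinate $i$ *blocks* step $k$ if $\sigma(u_i^k)=s_k$. We put $D_k=\sum_{i\le N}1/|u_i^k|$.

**Lemma 3** *Let (S) hold and let $x^0\in X$.*

*(i) The free iteration keeps every $p+u_i^k$ in $J$.*

*(ii) If $i$ blocks step $k$, then $|u_i^j|>r$ and $\sigma(u_i^j)>\bar t$ for all $j>k$.*

*(iii) There is a constant $c_0>0$ with the following property. If $t_T<\bar t$ and $D_k\le c_0\Lambda$ for all $k<T$, then the first $T$ iterations of IFR have $\delta_k=0$ and agree with the free iteration. Moreover, $T_\varepsilon>T$ for every $\varepsilon\le U/12$.*

*Proof:* (i) A coordinate with $|u|\le r$ lands in $J_0-p$. Any other coordinate moves by at most $s_ka_+/r$. By induction, $\operatorname{dist}(p+u_i^k,J_0)\le t_ka_+/r$, and (12) applies.

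(ii) A blocking coordinate has $|u|\le\bar t/c_1\le r$. By (11) it lands at $|u|\ge\ell-r>3r$. While $|u|>r$, its subsequent movements add up to at most $\bar ta_+/r\le r/4$. It therefore never returns to $[-r,r]$, and its value of $\sigma$ exceeds $c_1r\ge\bar t$.

(iii) Suppose that the first $k\le T$ iterations agree. For $i>N$, Lemma 1(ii) gives

$$|x_i^k-U/2|\ge(1-t_k)U/8\ge U/16 .$$

Hence $|g_i^k|\ge U/8$ for at least $n/2$ indices, and $\|g^k\|>U\sqrt n/12$. It remains to show that iteration $k$ agrees if $k<T$.

By (S2), $|\varphi''(p+u)|\ge c|u|$ on $J-p$. Thus $H_k$ is nonsingular and $\|H_k^{-1}\|\le\max\{1/2,CD_k\}\le\Gamma$, provided $c_0$ is small. Let $d=-H_k^{-1}g^k$. Then

$$S:=\sum_{i>N}d_i^2\ge\frac{U^2n}{128L^2},\qquad R:=\sum_{i\le N}|d_i|\le a_+c_0\Lambda .$$

For $i\le N$ we have $\varphi''(x_i^k)d_i^2=-\varphi'(x_i^k)d_i\ge-L|d_i|$. Since $\psi''-\alpha\ge1$,

$$d^TH_kd-\alpha\|d\|^2\ge S-LR-\alpha R^2 .$$

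The right side is positive for small $c_0$, because $\Lambda\le n$ and $\alpha\Lambda^2\le n$. Hence IFR accepts $\delta=0$.

Because $t_{k+1}<\bar t$, the free stepsize is $s_k=\min_i\sigma(u_i^k)\le\bar s$. By Lemma 1(ii) it equals $s_k^{\max}$. Finally, (5) gives

$$\Phi(x^k+s_kd)-\Phi(x^k)-\eta s_k(g^k)^Td\le s_k\big(2LR-(1-\eta)S\big),$$

which is negative for small $c_0$. The step is accepted without backtracking. □

### 4.3 Worst-Case Starting Points

We place the nonconvex coordinates on a backward orbit of $F_s$, so that they reach the shoulder one at a time.

**Theorem 3** *Let (S) hold. There is $c>0$ such that, whenever $2\le N\le c\Lambda$, some $x^0\in X$ with $x_N^0>p$ forces IFR to have $T_\varepsilon\ge N$ for every $\varepsilon\le U/12$.*

*Proof:* Let $s=\bar t/(2N)$ and choose $v_0\in(-r,0)$ with $\sigma(v_0)=s$. Then $s/c_2\le|v_0|\le r/2$. Let $v_{j+1}$ be the negative preimage of $v_j$ under $F_s$. We have $v_{j+1}<v_j<0$ and

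$$v_{j+1}^2-s\,a(v_{j+1})=v_jv_{j+1}.$$

Since $v_j^2\le v_jv_{j+1}\le(v_j^2+v_{j+1}^2)/2$, it follows that $sa_-\le v_{j+1}^2-v_j^2\le2sa_+$. For $j\le N$ we obtain

$$jsa_-\le v_j^2\le r^2/4+\bar ta_+<r^2 .$$

Set $u_i^0=v_{i-1}$ for $i<N$ and $u_N^0=r$. Choose the convex coordinates arbitrarily in $[U/4,3U/8]$. We claim that $s_k=s$ for $k\le N-2$ and that coordinate $k+1$ blocks step $k$. If this holds before step $k$, the positions at step $k$ are as follows.

- Coordinate $k+1$ is at $v_0$, where $\sigma=s$.
- Coordinates $k+2,\dots,N-1$ are at $v_1,v_2,\dots$, where $\sigma>s$ by monotonicity.
- Coordinates $1,\dots,k$ have $|u|>r$ and $\sigma>s$ by Lemma 3(ii).
- Coordinate $N$ has moved left by at most $2sa_+/r$ per step, and so by at most $r/4$ in total. It lies in $[3r/4,r]$, where $\sigma>s$.

This proves the claim. Therefore $t_{N-1}<\bar t$ and, for $k\le N-2$,

$$D_k\le\frac{c_2}{s}+\sum_{j=1}^N(jsa_-)^{-1/2}+\frac{2N}r\le CN .$$

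Lemma 3(iii) applies with $T=N-1$ once $CN\le c_0\Lambda$. □

**Corollary 1** *Let (S) hold and fix $\varepsilon\le\min\{1,U/12\}$. For all large $n$, IFR has the following worst-case counts over $x^0\in X$.*

*(i) For fixed $\alpha$, the maximum of $T_\varepsilon$ over $N\le n/2$ is $\Theta(\min\{\sqrt n,\Gamma\})$.*

*(ii) For $\Gamma=\infty$, the maximum of $T_\varepsilon$ over $N\le\varepsilon^2n/(2L^2)$ is $\Theta(\sqrt{n/\alpha})$ if $1/n\le\alpha\le1$, and $\Omega(n)$ if $\alpha\le1/n$. The implied constants do not depend on $\alpha$.*

*Proof:* Theorem 2 gives the upper bounds. For the lower bounds, apply Theorem 3 with $N=\lfloor c'\Lambda\rfloor$, where $c'=\min\{c,\varepsilon^2/(2L^2)\}$. If $c'\Lambda<2$, use $T_\varepsilon\ge1$ instead. □

For the quadratic programs (6), Theorem 1 applies to the starting points of Theorem 3.

## 5 Random Starting Points

The construction of Theorem 3 is delicate. We now show that, for smaller $N$, a delay proportional to $N$ occurs from most starting points.

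**Theorem 4** *Let (S) hold and let $x^0$ be uniformly distributed in $X$. With probability at least*

$$1-\exp(-cN)-CN^2/\Lambda,$$

*IFR does not regularize in its first $\lfloor cN\rfloor$ iterations and has $T_\varepsilon>cN$ for every $\varepsilon\le U/12$.*

*Proof:* We verify the hypotheses of Lemma 3(iii) for the free iteration.

*Step 1: Conditional independence.* Let $\mathcal H_k$ record $s_0,\dots,s_{k-1}$ and the indices and positions of the coordinates that blocked those steps. Call the other nonconvex coordinates *fresh*. Let $\rho_0$ be the uniform density on $A-p$. Using the inverse branches of $F_{s_k}$, define

$$\rho_{k+1}(z)=\sum_{\pm}\rho_k\big(u_\pm(z)\big)\,\mathbf 1\{\sigma(u_\pm(z))>s_k\}\,u_\pm'(z).\tag{13}$$

Terms with $u_\pm(z)\notin J-p$ are zero. If $s_k=0$, set $\rho_{k+1}=\rho_k$.

We claim that, given $\mathcal H_k$, at least $N-k$ coordinates are fresh, and that they are independent with density $\rho_k/\int\rho_k$. This is clear for $k=0$. Suppose it holds for $k$.

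Almost surely no fresh coordinate is zero. By Lemma 3(ii), only fresh coordinates can block. The set $\{\sigma\le\bar t\}$ lies in $[-r,r]$, where $\sigma$ takes each value at most twice. Hence, almost surely, at most one coordinate blocks step $k$.

Now condition on $s_k$ and on the index and position of the blocking coordinate, if there is one. The only condition this imposes on each other fresh coordinate is $\sigma(u_i^k)>s_k$. These coordinates therefore remain independent, with their density restricted to that set. Applying $F_{s_k}$ gives (13) and proves the claim.

*Step 2: The shoulder is refilled.* Let $r_k=r-2a_+t_k/r$, so that $r_k\ge r/2$ by (12). We show by induction that

$$\rho_k\le\frac{\exp(Bt_k)}{|A|}\ \text{ on }\mathbb R,\qquad \rho_k\ge\frac{\exp(-Bt_k)}{|A|}\ \text{ on }[-r_k,r_k].\tag{14}$$

Both bounds hold for $k=0$. The upper bound propagates by (13) and Lemma 2.

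For the lower bound, note that $F_{s_k}(r_k)\ge r_{k+1}$ and $F_{s_k}(-r_k)\le-r_{k+1}$. If $|z|\le r_{k+1}$, both preimages of $z$ therefore lie in $[-r_k,r_k]$. Each is within $2r<\ell$ of $z$, so by (11) both indicators in (13) equal one. Lemma 2 completes the induction.

Since $\exp(B\bar t)<3$, we have $r/(3|A|)\le\int\rho_k\le1$. Whatever the history, the conditional density of a fresh coordinate is thus at least $1/(3|A|)$ on $[-r/2,r/2]$ and at most $9/r$ everywhere.

*Step 3: The steps are short.* Let $k\le N/2$ and $0\le\lambda\le\bar t$. The interval $|u|\le\lambda/(2c_2)$ lies in $[-r/2,r/2]$, and a coordinate in it forces $s_k\le\lambda$. At least $N/2$ coordinates are fresh. With $c_3=1/(12c_2|A|)$, we obtain

$$\mathbb P(s_k>\lambda\mid\mathcal H_k)\le\Big(1-\frac{\lambda}{3c_2|A|}\Big)^{N/2}\le\exp(-2c_3N\lambda).$$

For $\lambda>\bar t$ the probability is zero. Integration gives $\mathbb E[\exp(c_3Ns_k)\mid\mathcal H_k]\le2$. Let $c_4=\min\{1/2,c_3\bar t/2\}$ and $T=\lfloor c_4N\rfloor$. By Markov's inequality,

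$$\mathbb P(t_T\ge\bar t)\le2^T\exp(-c_3N\bar t)\le\exp(-c_4N).\tag{15}$$

*Step 4: The sums $D_k$ stay small.* Given $\mathcal H_k$, let $Y=1/|u_i^k|$ for a fresh coordinate. By Step 2, $\mathbb P(Y>y\mid\mathcal H_k)\le C/y$ for all $y>0$. Hence

$$\mathbb E[\min\{Y,\Lambda\}\mid\mathcal H_k]\le C(1+\ln\Lambda)\le C\sqrt\Lambda,\qquad \mathbb E[\min\{Y,\Lambda\}^2\mid\mathcal H_k]\le C\Lambda .$$

The conditional probability that some fresh coordinate has $Y>\Lambda$ is at most $CN/\Lambda$. The coordinates that have already blocked contribute at most $N/r$ to $D_k$.

We may assume that $N^2/\Lambda$ is below any prescribed constant, since otherwise the theorem is trivial for large $C$. Then $N/r$ plus the conditional mean of the sum of the truncated variables is at most $c_0\Lambda/2$. That sum has conditional variance at most $CN\Lambda$. Chebyshev's inequality gives

$$\mathbb P(D_k>c_0\Lambda\mid\mathcal H_k)\le CN/\Lambda .$$

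Summing over $k<T$ and adding (15) shows that Lemma 3(iii) applies with the stated probability, with $c=c_4$. □

**Corollary 2** *Consider the quadratic programs of Theorem 1, with $\Gamma=\infty$ and a fixed $\varepsilon\le\min\{1,U/12\}$. Let $N=\lfloor c'\sqrt\Lambda\rfloor$ for a sufficiently small constant $c'>0$, and let $x^0$ be uniform in $X$. For all large $n$, with probability at least $0.99$, IBR has $T_\varepsilon=O(1)$ and IFR has*

$$T_\varepsilon\ge c\min\{n^{1/2},(n/\alpha)^{1/4}\}.$$

*The same bounds hold for the numbers of factorizations.*

*Proof:* The condition on $x^0$ in Theorem 1 fails with probability $2^{-N}$. Choose $c'$ so that $CN^2/\Lambda\le0.005$ in Theorem 4. Since $\Lambda\ge\sqrt n$, the other failure probabilities tend to zero. Every iteration takes at least one factorization, and IBR takes only two additional ones. □

Some comments on the scope of these results are in order.

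- Theorem 1 concerns the family (6), and we do not claim a dimension-free bound for plain IBR on the whole class. Such a bound does hold if IBR requires $H_k+\delta I\succeq\alpha I$, which is the uniform positive definiteness assumed in [12]. The proof of (9) then applies with $\Gamma=1/\alpha$.
- The worst-case orders stated with $\Theta$ in Corollary 1 are sharp. We have no matching upper bound for random starting points.
- The analysis uses exact arithmetic, one value of $\mu$, and the primal barrier Hessian. The implementation in [8] uses a primal-dual Hessian, which our proofs do not cover. The constants are not optimized, and we do not claim that this mechanism explains any particular experiment in [8].

## 6 Conclusions

On the separable barrier problems studied here, the inertia-free strategy converges without a uniform bound on the inverse of the iteration matrix. For a fixed threshold and tolerance, however, dropping that bound raises the worst-case iteration count from $O(1)$ to $\Theta(\sqrt n)$. A polynomial gap between the inertia-free and inertia-based strategies persists for most starting points in a fixed box, on diagonal quadratic programs whose barrier function has a single stationary point. In this setting, a guarantee that the curvature test is within a constant factor of inertia correction therefore requires an additional safeguard.
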